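# A Steadier Scalpel: Bounded Runs of Nested Gradient Surgery Reach Hierarchical Stationarity on Nonsmooth Subanalytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient surgery tries to lower an auxiliary loss among the minimizers of a training loss. Its bilevel guarantees assume smooth losses, yet it is run on ReLU networks. This gap matters: on two piecewise-linear losses, with exact gradients and a large enough auxiliary weight, the Bloop method of Hsieh et al. can drive the training loss to infinity.

We repair the method and extend it to any number $k$ of ranked losses. For locally Lipschitz subanalytic losses and locally bounded stochastic backpropagated gradients, we prove that on almost every bounded run, all losses converge and the iterates approach the stationary points of the $k$-level problem. The weights are constant, the batch size can be one, and no smoothness, convexity, error bound or constraint qualification is assumed. For two losses, one polynomial schedule serves every problem and gives a polynomial rate with a problem-dependent exponent. Deeper hierarchies use either a problem-independent logarithmic damping, or a polynomial damping with a small enough problem-dependent exponent.

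## 1. Introduction

A large network can fit its training data in many ways, and the choice among them is often governed by further losses of decreasing priority. Given losses $L_1,\dots,L_k$ on $\mathbb R^p$, the goal is to find a point of $S_k$, where

$$S_0=\mathbb R^p,\qquad S_j=\arg\min_{S_{j-1}}L_j. \tag{1}$$

The case $k=2$ is the simple bilevel problem.

**Gradient surgery.** Bloop (Hsieh et al., 2024) adds to the training gradient the part of the auxiliary gradient that is orthogonal to an exponential moving average (EMA) of training gradients. Its authors prove that a smooth training loss becomes stationary. They leave bilevel convergence unproved, and propose a multi-level version without a convergence analysis. Later work obtains approximate bilevel stationarity for related methods, with two smooth losses (Cao et al., 2025; Ahmadi et al., 2026; Cortild et al., 2026).

**Three obstacles.** At a ReLU kink the gradient jumps at every crossing, so an EMA cannot track it. The set of minimizers can be singular and of large codimension, while surgery removes only one direction. Finally, a third loss must respect the gradient of the second loss *along* this singular set, which is never observed.

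**Contributions.** Section 2 shows that Bloop can fail at a kink and introduces Nested Bloop. Section 3 defines stationarity for (1) and proves that bounded runs reach it almost surely, for subanalytic losses and any $k$. To our knowledge, this is the first such guarantee for gradient surgery with nonsmooth nonconvex losses, even for $k=2$. Two ideas carry the proof:

- With suitable EMA rates, the harm that surgery does to a higher-priority loss telescopes, even when the gradient is not tracked.
- The rank-one corrections become normal to the strata of the critical set. Each level therefore hands the next one a problem of the same type.

Section 4 discusses earlier work.

## 2. The Nested Bloop Algorithm

### 2.1 The trouble with kinks

Write $\pi(a;m)=a-\langle a,m\rangle m/\|m\|^2$. Given gradients $G_{1,t},G_{2,t}$ of the two losses, Bloop iterates

$$\theta_{t+1}=\theta_t-\eta_t\big(G_{1,t}+\lambda\pi(G_{2,t};m_t)\big),\qquad m_{t+1}=m_t+\rho_t(G_{1,t}-m_t).$$

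**Proposition 1 (Bloop can diverge).** Let $\lambda>12$, $\rho_t\in(0,1]$ and $\sum_t\eta_t=\infty$, with $q_t=\eta_t/\rho_t$ nonincreasing. Put $Q=\lambda q_0$, take $B\in[3Q,\infty]$, and let

$$L_1(z,y)=|z|+|y|,\qquad L_2(z,y)=-\min\{B,\ |z|/2+|y|\}.$$

Run Bloop with exact gradients from $|z_0|\le 2Q$, $y_0\ge3Q$ and $m_0=G_{1,0}$. Use $\operatorname{sign}(0)=1$, and $G_2=0$ where $L_2=-B$. Then

$$\liminf_t L_1(\theta_t)\ \ge\ B-\tfrac{3\lambda}{8}\lim_t q_t .$$

Here (1) has the unique solution $0$, yet $L_1(\theta_t)\to\infty$ when $B=\infty$. The result covers constant parameters and the choice $\rho_t=\eta_t^{2/3}$ with decreasing $\eta_t$. Of the hypotheses in the nonconvex convergence theorem of Hsieh et al., only smoothness fails.

### 2.2 Orthogonality on average

Let $\|m\|_\delta=(\|m\|^2+\delta^2)^{1/2}$, where $\delta>0$ is a damping parameter. A surgery replaces a lower-priority direction $a$ by $b=a+c\,m$. We allow either of two rules. Each comes with an EMA speed $\kappa$, a potential $K$, and a range $\Lambda$ for $c$.

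| Rule | $c(a,m)$ | $\kappa(m)$ | $K(a,m)$ | $\Lambda$ |
|---|---|---|---|---|
| Projection | $-\langle a,m\rangle/\Vert m\Vert_\delta^2$ | $\Vert m\Vert_\delta$ | $\langle a,m\rangle/\Vert m\Vert_\delta$ | $\mathbb R$ |
| One-sided | $\Vert a\Vert/\Vert m\Vert_\delta$ | $1$ | $\langle a,m\rangle+\Vert a\Vert\,\Vert m\Vert_\delta$ | $\mathbb R_+$ |

For both rules, direct computation gives

$$b=\kappa\nabla_mK,\qquad \langle b,m\rangle\ge-\delta\|a\|,\qquad |c|\le\|a\|/\delta,\qquad\|cm\|\le\|a\|. \tag{2}$$

To see why this helps, freeze $a$ and let $m$ average a gradient signal $\sigma$ through $\tau\dot m=\kappa(m)(\sigma-m)$. Then

$$\langle b,\sigma\rangle=\langle b,m\rangle+\tau\dot K.$$

The first term is almost nonnegative. The second integrates to $O(\tau)$, however $\sigma$ oscillates. So the EMA rate should be proportional to $\kappa$, and $a$ should change slowly on the time scale $\tau$.

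### 2.3 Stochastic gradients and any number of levels

Constant positive weights do not change (1). We absorb them into the losses, with no restriction on their size.

Fix $\beta\in(0,1)$, and for $t\ge t_0\ge1$ set

$$\eta_t=t^{-\beta},\qquad\delta_{1,t}=\eta_t^{1/20},\qquad\delta_{j+1,t}=\varphi(\delta_{j,t}).$$

The damping is *logarithmic* if $\varphi(\delta)=1/(1+\log(1/\delta))$, and *polynomial* if $\varphi(\delta)=\delta^\nu$ with $0<\nu\le\frac12$. Only $\delta_1,\dots,\delta_{k-1}$ are used, so $\varphi$ plays no role when $k=2$.

**Algorithm 1 (Nested Bloop).** Start from any $\theta$, with $n_1=\dots=n_k=0$ and $m_1=\dots=m_{k-1}=0$. For $t=t_0,t_0+1,\dots$:

1. Set $b_k=0$. For $j=k-1,\dots,1$, set $a_j=n_{j+1}+b_{j+1}$ and $b_j=a_j+c_jm_j$, where $c_j=c(a_j,m_j)$. Level $j$ uses damping $\delta_j$.
2. Set $d=n_1+b_1$, and $\sigma_j=d-b_j$ for $j\le k$.
3. Sample a gradient $G_j$ of each loss at $\theta$. Update $n_j\leftarrow n_j+(\eta/\tau_j)(G_j-n_j)$, where $\tau_1=\delta_1^7$ and $\tau_{j+1}=\delta_j^2$.
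4. For $j<k$, update $m_j\leftarrow m_j+\min\{1,\eta\kappa(m_j)/\delta_j^3\}(\sigma_j-m_j)$.
5. Update $\theta\leftarrow\theta-\eta d$.

A step takes one gradient per loss and $O(kp)$ further operations. For $k=2$, the projection rule gives Bloop's formula, damped and applied to averaged gradients. In general,

$$\sigma_1=n_1,\qquad\sigma_{j+1}=\sigma_j+c_jm_j+n_{j+1}. \tag{3}$$

Thus $\sigma_j$ is the averaged gradient of $L_j$ plus the reaction of the levels above it. It stands in for the unobserved constrained gradient.

## 3. Theoretical Analysis

Proofs appear in Appendix A.

### 3.1 Setting

We call a set *definable* if it is globally subanalytic, and *tame* if its intersection with every ball is definable. A map is tame if its graph is. Balls are closed unless stated otherwise.

Let $L$ be tame and locally Lipschitz, and let $Z$ be closed and tame. A set-valued map $\mathcal D:Z\rightrightarrows\mathbb R^p$ is a **conservative field for $L$ on $Z$** if:

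- it is locally bounded, with nonempty convex values and a closed tame graph;
- for each ball $\mathcal B$, the set $Z\cap\mathcal B$ has a finite partition into definable $C^1$ manifolds $M$ on which $L$ is $C^1$ and

$$\langle v,e\rangle=\mathrm d(L|_M)_x(e)\qquad\text{for all }x\in M,\ v\in\mathcal D(x),\ e\in T_xM. \tag{4}$$

Property (4) survives refinement of the partition.

**Assumption 1.** Each $L_j$ is tame and locally Lipschitz, with a conservative field $D_j$ on $\mathbb R^p$. Given the past, $G_{j,t}$ has mean in $D_j(\theta_t)$. For each ball, $\|G_{j,t}\|$ is bounded by a constant whenever $\theta_t$ lies in that ball.

This covers mini-batch backpropagation on a finite dataset, for networks built from ReLU, max-pooling and analytic operations such as softmax. One takes for $D_j$ the convex hull of the averaged backpropagation fields (Bolte & Pauwels, 2021, Theorem 4 and Section 5). The Clarke subdifferential $\partial L_j$ is also conservative, and every $D_j$ contains it.

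### 3.2 Stationary points of the hierarchy

An EMA mixes gradients taken at nearby points. Following Goldstein (1977), let $\mathcal D^\varepsilon(\theta)$ be the convex hull of the sets $\mathcal D(x)$ with $x\in Z$ and $\|x-\theta\|\le\varepsilon$. Define the gap

$$\gamma_{\mathcal D}(\theta,v)=\min\big\{1,\ \inf\{\varepsilon>0:\operatorname{dist}(v,\mathcal D^\varepsilon(\theta))\le\varepsilon\}\big\}.$$

It is tame, 1-Lipschitz in each argument and quasiconvex in $v$. It vanishes exactly on the graph of $\mathcal D$.

Fix an integer $R\ge1$, and set $Z_0=\mathbb R^p$ and $N_0=\{0\}$. Recursively, let

$$\mathcal D_j=D_j+N_{j-1}\ \text{ on }Z_{j-1},\qquad \gamma_j=\gamma_{\mathcal D_j},\qquad Z_j=\{\theta\in Z_{j-1}:0\in\mathcal D_j(\theta)\}.$$

For $\theta\in Z_j$, let $N_j(\theta)$ be the convex hull of the vectors $w$ with $\|w\|\le R$ such that

$$w=\lim_i c_iv_i,\qquad c_i\in\Lambda,\qquad\theta_i\to\theta,\qquad(1+|c_i|)\,\gamma_j(\theta_i,v_i)\to0 \tag{5}$$

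for some sequences $c_i,v_i,\theta_i$. A point is **stationary** if it lies in $Z_k$ for some $R$. At such a point, each loss has a generalized gradient that is cancelled by the levels above it, with multipliers that may be unbounded.

The next result shows that these cancelling vectors are normal to the strata of $Z_j$.

**Theorem 1 (Corrections are normal).** Under Assumption 1, for every $j$, $R$ and ball $\mathcal B$, the set $Z_j\cap\mathcal B$ has a finite partition into definable manifolds $M$ with $N_j(\theta)\perp T_\theta M$ for all $\theta\in M$. Moreover, $\mathcal D_j$ is a conservative field for $L_j$ on $Z_{j-1}$.

The last condition in (5) cannot be relaxed to boundedness. For $L_1=|x|e^y$, the gradients at $(\pm\varepsilon,y)$ average to $(0,\varepsilon e^y)$, which is tangent to $Z_1=\{x=0\}$.

**Proposition 2 (Stationary points).** Under Assumption 1:

1. Every solution of (1) is stationary.
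2. For each $R$ and $\mathcal B$, each $L_j$ takes finitely many values on $Z_j\cap\mathcal B$. For almost every $\xi\in\mathbb R^p$, replacing $(L_k,D_k)$ by $(L_k-\langle\xi,\cdot\rangle,\ D_k-\xi)$ makes all the sets $Z_k\cap\mathcal B$ finite.
3. Let $k=2$, $L_1\in C^2$, $L_2\in C^1$ and $D_j=\{\nabla L_j\}$. If $\operatorname{dist}(\cdot,Z_1)\le C\|\nabla L_1\|$ near a stationary point $\theta$, then $\nabla L_1(\theta)=0$ and $\nabla L_2(\theta)\in\operatorname{range}\nabla^2L_1(\theta)$.
4. If all losses are convex and $D_j=\partial L_j$, the stationary points for the one-sided rule are exactly the solutions of (1).

Item 3 recovers the KKT condition of Hsieh et al. under their error bound.

### 3.3 Convergence of Nested Bloop

**Theorem 2 (Convergence).** Let $k\ge2$ and let Assumption 1 hold. Fix either rule, $\beta\in(0,1)$ and a ball $\mathcal B$. There are deterministic constants $R,\alpha,\nu_0>0$ with the following property. Suppose that $k=2$, or the damping is logarithmic, or it is polynomial with $\nu\le\nu_0$. Then, almost surely on the event that the iterates of Algorithm 1 stay in $\mathcal B$, every $L_j(\theta_t)$ converges and

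$$\operatorname{dist}(\theta_t,Z_k)=O(\delta_{k-1,t}^{\alpha}).$$

The bound concerns the last iterate. It is polynomial in $t$ when $k=2$ or the damping is polynomial. When $k=2$ or the damping is logarithmic, the algorithm uses no information about the problem, and the conclusion holds on almost every bounded run.

**Corollary 1.** In the setting of Theorem 2:

1. For almost every linear perturbation of $L_k$ as in Proposition 2, almost every run that stays in $\mathcal B$ converges to a single stationary point.
2. If $L_1$ is coercive, then for each starting point there is a ball in which the run stays with probability tending to one as $t_0\to\infty$.

With exact gradients and large $t_0$, Nested Bloop therefore converges to the solution of the example in Proposition 1.

## 4. Related Works

The dynamic barrier method of Gong et al. (2021) was analyzed in discrete time by Cao et al. (2025). Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic gradients, and both damp the denominator as we do. These papers give explicit rates for approximate stationarity with two smooth losses. We do not improve those rates. Merchav & Sabach (2026) allow nonsmooth terms but require a convex lower level. For deeper hierarchies, Varam & Alhajri (2026) give per-step descent guarantees, and OrdiGrad (2026) gives Pareto stationarity with exact gradients.

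Several of our ingredients have precedents. The one-sided rule matches gradient norms, as in MetaBalance (He et al., 2022). The potential $K$ is in the spirit of Hamiltonian analyses of momentum (Chen et al., 2024). Definition (5) adapts sequential KKT conditions (Andreani et al., 2011).

For one tame loss, convergence of stochastic subgradient descent is due to Davis et al. (2020), and to Bolte & Pauwels (2021) for backpropagation. Lemma 1 below borrows the use of Lipschitz stratifications, and of switching between strata, from Lai & Song (2025) and Chzhen & Schechtman (2026). Theorem 1 is a version of Thom's $a_f$ condition (Hironaka, 1977; Kurdyka & Parusiński, 1994). The new feature is that it allows averages of nearby gradients, whose large components may cancel before the average is rescaled.

## Discussion

One rank-one correction per level suffices to reach hierarchical stationarity on bounded runs, even when every loss is nonsmooth and the critical sets are singular.

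The result has limits. Stationarity does not imply local optimality, and $N_j$ can be large at singular points. Boundedness is assumed, except in the setting of Corollary 1(2). The exponent $\alpha$ is not explicit. The schedules were chosen to keep the proofs short, and we have run no experiments. We do not know whether each change made to Bloop is necessary, or whether the theorem extends to Adam.

## Appendix A. Convergence analysis

Throughout, $C$ is a constant that may change from line to line, and $\Delta$ denotes an increment.

### A.1 Proof of Proposition 1

Suppose $y_0,\dots,y_t>0$. Then $m_t=(x_t,1)$ with $|x_t|\le1$, and the same holds at time $t+1$. Write $\varsigma=\operatorname{sign}z_t$ and $w=\varsigma x_t$, and define

$$F_t=|z_t|/2+y_t,\qquad W_t=F_t-\tfrac\lambda4q_t(1-x_t^2).$$

If $F_t<B$, then $G_2=-(\varsigma/2,1)$ and $\pi(G_2;m_t)=\varsigma(w-\frac12)(1,-x_t)/(1+w^2)$. Convexity of $|z|$ gives

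$$\Delta F\ge\eta_t\big(-\tfrac32+\tfrac\lambda2(w-\tfrac12)^2\big).$$

Also $\Delta(x^2)\ge2\rho_tw(1-w)=2\rho_t\big(\frac14-(w-\frac12)^2\big)$. Since $q_t$ is nonincreasing, these combine to

$$W_{t+1}\ge W_t+(\tfrac\lambda8-\tfrac32)\eta_t. \tag{6}$$

If $F_t\ge B$, then $G_2=0$, so

$$W_{t+1}\ge B-\tfrac32\eta_t-\tfrac\lambda4q_t\ge B-\tfrac{3\lambda}8q_t. \tag{7}$$

Since $W_0\ge 11Q/4$, induction gives $W_{t+1}>2Q$.

One step changes $z$ by at most $\eta_t(1+3\lambda/2)\le2Q$. Hence each stretch of constant sign begins with $|z|\le2Q$. Within a stretch,

$$\Delta|z|\le\lambda\eta_t(1-w)=\lambda q_t\,\Delta(\varsigma x),$$

and $\varsigma x$ is nondecreasing in $[-1,1]$. Thus $|z_{t+1}|\le4Q$, and $y_{t+1}\ge W_{t+1}-2Q>0$.

So these estimates hold for all $t$. If $B=\infty$, (6) gives $W_t\to\infty$. Otherwise, (6) forces (7) to apply infinitely often, and $W$ increases in between. The claim follows from $L_1\ge W$. ∎

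### A.2 Facts about definable sets

**(T1)** Definability is preserved by first-order formulas, and definable families of nonempty sets have definable selections. Finitely many definable sets have a common finite decomposition into cells, which are connected analytic manifolds. A definable map from a set of dimension at most $p$ to $\mathbb R^p$ has finite fibers outside a null set (van den Dries & Miller, 1996).

**(T2)** Let $f,g\ge0$ be definable, with $f$ bounded. If $g(x_i)\to0$ implies $f(x_i)\to0$, then $f\le Cg^\alpha$ for some $\alpha>0$. This is the Łojasiewicz inequality. It follows from the Puiseux expansion of $r\mapsto\sup\{f:g\le r\}$.

**(T3)** Let $F$ be bounded and definable on $U\times(0,1)$, with $U$ open and nonempty. After shrinking to a box $U\times(0,r_0)$, either $F=0$ or $F(y,r)=r^qu(y,r^{1/N})$. Here $q\ge0$, $N$ is a positive integer, and $u$ is analytic and nonzero near $\overline U\times[0,r_0^{1/N}]$ (Pawłucki, 1984).

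**(T4)** A compact definable set $\Gamma$ has a definable Lipschitz stratification, with closed skeleta $\Gamma^0\subset\Gamma^1\subset\cdots$, that refines any given finite definable partition (Parusiński, 1994). It has the following property. Let $W$ be compact with $\Gamma^{l-1}\subset W\subset\Gamma^l$. A vector field on $W$ that is tangent to the strata, bounded by $1$ and $A$-Lipschitz extends to a $C(1+A)$-Lipschitz field on $\Gamma$ that is tangent to the strata.

Apply this to the field that vanishes on $\Gamma^{l-1}$ and equals a unit tangent vector $e$ at $\hat y\in\Gamma^l\setminus\Gamma^{l-1}$. Writing $T_{\hat x}$ for the tangent space of the stratum through $\hat x\in\Gamma$, we get

$$\operatorname{dist}(e,T_{\hat x})\le \frac{C\|\hat x-\hat y\|}{\min\{1,\operatorname{dist}(\hat y,\Gamma^{l-1})\}}. \tag{8}$$

**(T5)** A bounded definable set has a finite definable partition in which any two points of a piece are joined, within that piece, by a piecewise $C^1$ arc of length at most $C$ times their distance (Kurdyka, 1992).

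### A.3 Proof of Theorem 1

We use induction on $j$, starting from $\mathcal D_1=D_1$. Suppose $\mathcal D_j$ is conservative on $Z_{j-1}$. Then $Z_j$ is closed and tame. The field $N_j$ is bounded, tame and contains $0$. Its graph is closed, by a diagonal argument and Carathéodory's theorem.

Let $M\subset Z_j\cap\mathcal B$ be a cell of positive dimension that lies in one manifold of (4). Taking $v=0$ in (4) shows that $L_j$ equals a constant $L_M$ on $M$. We claim that the points of $M$ where $N_j\not\perp TM$ form a set of dimension less than $\dim M$.

**Choosing a family.** Suppose not. Then there are a definable analytic chart $\psi:U\to M$, a coordinate $y_1$, and a definable choice $w(y)$ of limits (5) at $\psi(y)$, such that $\langle w(y),\partial_{y_1}\psi(y)\rangle\ne0$ on $U$.

By (5), Carathéodory's theorem and (T1), we can choose $x_0,\dots,x_p\in Z_{j-1}$, vectors $v_i\in\mathcal D_j(x_i)$ and reals $c_i$, all definable in $(y,r)\in U\times(0,1)$, with

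$$\|x_i-\psi(y)\|\le r,\qquad\Big\|\sum_ic_iv_i-w(y)\Big\|\le r,\qquad\Big(\sum_i|c_i|\Big)\max_i\|x_i-x_0\|\le r. \tag{9}$$

Shrink the domain to a box $U\times(0,r_0)$ on which each $x_i$ stays in one manifold of (4), for a slightly larger ball. Put $f=L_j(x_0)-L_M$. Apply (T3) to $f$, to each $L_j(x_i)-L_j(x_0)$, and to the coordinates of $x_0-\psi$ and $x_i-x_0$. Each of these functions $F$ is $O(r)$, so it is zero or has exponent $q\ge1$. For small $r$ and $\partial\in\{\partial_{y_1},\,r\partial_r\}$, it follows that

$$|\partial F|\le C|F|,\qquad|F|\le C|r\partial_rF|. \tag{10}$$

**Differentiating the family.** By (4), $\partial(L_j\circ x_i)=\langle v_i,\partial x_i\rangle$. Multiply by $c_i$ and sum. With $\bar c=\sum_ic_i$ and $w_r=\sum_ic_iv_i$, estimates (9) and (10) give

$$\bar c\,\partial f=\langle w_r,\partial x_0\rangle+O(r).$$

First take $\partial=r\partial_r$. Then $\partial x_0=\partial(x_0-\psi)=O(r)$, so (10) yields $\bar cf=O(r)$.

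Next take $\partial=\partial_{y_1}$. The left side is now $O(|\bar cf|)=O(r)$, while $\partial x_0=\partial\psi+O(r)$. Letting $r\to0$ gives $\langle w,\partial_{y_1}\psi\rangle=0$. This contradiction proves the claim.

**Conclusion.** Decompose each cell compatibly with its exceptional set. The new cells of full dimension have the required orthogonality. Repeat on the remaining cells, whose dimension is lower. This process ends and gives the partition. If $j<k$, a common refinement with the partition for $D_{j+1}$ proves (4) for $\mathcal D_{j+1}=D_{j+1}+N_j$. ∎

### A.4 Proof of Proposition 2

**Item 1.** Take an open ball $U$ around a solution, and let $R$ exceed the Lipschitz constants of all losses on $U$. We prove the following by induction on $j$. If $\theta\in S_j\cap U$ locally minimizes on $S_j$ a function $F$ whose local Lipschitz constant is below $R$, then $\theta\in Z_j$ and $0\in\partial F(\theta)+N_j(\theta)$.

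The case $j=0$ is Fermat's rule. For $j\ge1$, the induction hypothesis applied to $L_j$ gives $\theta\in Z_j$. Let $\theta_c$ minimize $L_j+(F+\|\cdot-\theta\|^2)/c$ over the intersection of $S_{j-1}$ with a small ball around $\theta$. As $c\to\infty$, every cluster point $\theta'$ lies in $S_j$ and satisfies $F(\theta')+\|\theta'-\theta\|^2\le F(\theta)$. Hence $\theta_c\to\theta$.

For large $c$, the induction hypothesis and Clarke's sum rule give $v_c\in\mathcal D_j(\theta_c)$ with $-cv_c\in\partial F(\theta_c)+2(\theta_c-\theta)$. Any cluster point of $cv_c$ lies in $N_j(\theta)\cap(-\partial F(\theta))$, which completes the induction. Take $j=k$ and $F=0$.

**Item 2.** We saw in A.3 that $L_j$ is constant on each cell of a decomposition of $Z_j\cap\mathcal B$. By (4), the graph of $\mathcal D_k$ over a manifold $M$ has dimension at most $\dim M+(p-\dim M)=p$. The perturbed set $Z_k$ is the fiber over $\xi$ of the projection $(\theta,v)\mapsto v$ of this graph. Apply (T1) for countably many $R$ and $\mathcal B$.

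**Item 3.** Since $\nabla L_1$ is locally Lipschitz, (5) implies $w=\lim c_i\nabla L_1(\theta_i)$. Let $\theta_i^*$ be a nearest point of $Z_1$ to $\theta_i$. The error bound makes $u_i=c_i(\theta_i-\theta_i^*)$ bounded, and $c_i\nabla L_1(\theta_i)=(\nabla^2L_1(\theta)+o(1))u_i$. Thus $N_1(\theta)\subset\operatorname{range}\nabla^2L_1(\theta)$.

**Item 4.** Suppose that $Z_{j-1}\subset S_{j-1}$ and that $N_{j-1}$ lies in the normal cone of $S_{j-1}$. This holds for $j=1$. Convexity then gives $Z_j\subset S_j$. For $x\in Z_{j-1}$, $v\in\mathcal D_j(x)$ and $y\in S_j$,

$$\langle v,y-x\rangle\le L_j(y)-L_j(x)\le0.$$

The sequences in (5) therefore satisfy $\langle v_i,y-\theta_i\rangle\le C\gamma_j(\theta_i,v_i)$ for large $i$. Multiplying by $c_i\ge0$ and passing to the limit puts $N_j$ in the normal cone of $S_j$. By induction $Z_k\subset S_k$, and item 1 gives the converse. ∎

### A.5 An approximate chain rule

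For an interval $I$, let $\Delta_I$ be the increment over $I$ and $\bar\sigma_I$ the mean of $\sigma$ on $I$.

**Lemma 1.** Let $\mathcal D$ be conservative for $L$ on $Z$. Fix a ball $\mathcal B$ and $A>0$. There are $C,\alpha>0$ such that the following holds for all $0<\varepsilon\le h\le1$. Let $\theta:[0,h]\to\mathcal B$ be $A$-Lipschitz. Let $\sigma$ be piecewise constant, with $\|\sigma\|\le A$ and $\gamma_{\mathcal D}(\theta(s),\sigma(s))<\varepsilon$ for all $s$. Then $[0,h]$ has a finite partition into intervals $I$ with

$$\sum_I\big|\Delta_I(L\circ\theta)-\langle\bar\sigma_I,\Delta_I\theta\rangle\big|\le Ch(\varepsilon/h)^\alpha.$$

*Proof.* Intersect $Z$ with a larger ball, so that it is compact.

**A two-point estimate.** Apply (T4) to the graph $\Gamma$ of $L|_Z$, refining the graphs over the manifolds of (4). Then $(v,-1)\perp T_{\hat x}$ whenever $\hat x=(x,L(x))$ and $v\in\mathcal D(x)$. Split each $\Gamma^l\setminus\Gamma^{l-1}$ by (T5). Project the pieces to $Z$, and list them as $Q_1,\dots,Q_J$ in order of increasing $l$. Put $Y_i=\bigcup_{i'<i}Q_{i'}$.

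Let $y,y'\in Q_i$, $x\in Z$ and $v\in\mathcal D(x)$. Suppose that $y'$ and $x$ are within $\ell$ of $y$, and that $\operatorname{dist}(y,Y_i)\ge r$ with $0<r\le1$. We claim that

$$|L(y')-L(y)-\langle v,y'-y\rangle|\le C\ell^2/r. \tag{11}$$

The left side is always $O(\ell)$, so we may assume that $\ell/r$ is small. Join the lifts of $y$ and $y'$ by an arc of length $O(\ell)$ in their piece. The arc stays within $O(\ell)$ of $\hat x$ and at distance at least $r/2$ from the lower skeleton. By (8), its unit tangent has inner product $O(\ell/r)$ with $(v,-1)$. Integrating along the arc gives (11).

**The partition.** Put $q=(\varepsilon/h)^{1/(2J)}$. If $q>\frac12$, a single interval suffices. Otherwise set $r_i=hq^{2i}$ and $\ell_i=hq^{2i-1}$, so that $r_J=\varepsilon$.

Start with $[0,h]$ unassigned. At stage $i=1,\dots,J$, cut the unassigned intervals along the grid $\ell_i\mathbb Z$. In each resulting closed interval, find the first and last times at which $\operatorname{dist}(\theta,Q_i)\le r_i$, if there are any. Assign the interval between these times to the partition. At most two pieces remain unassigned, and we discard pieces of length zero.

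By induction, stage $i$ handles $O(h/\ell_i)$ intervals, and $\operatorname{dist}(\theta,Y_i)\ge r_{i-1}$ on all of them. Nothing is left after stage $J$, because $\operatorname{dist}(\theta,Z)<\varepsilon$ at all times.

**The error.** Let $I$ be assigned at stage $i$. At its endpoints, $\theta$ is within $2r_i$ of points $y,y'\in Q_i$, and $\operatorname{dist}(y,Y_i)\ge r_{i-1}/2$. The mean $\bar\sigma_I$ is within $\varepsilon$ of a convex combination of vectors $v\in\mathcal D(x)$ with $\|x-y\|=O(\ell_i)$. By (11), the error on $I$ is

$$O(\ell_i^2/r_{i-1}+r_i+\varepsilon\ell_i)=O(q\ell_i).$$

Each stage thus contributes $O(qh)$. Take $\alpha=1/(2J)$. ∎

### A.6 Proof of Theorem 2

We work on the event that the iterates stay in $\mathcal B$.

**Bounds and time scales.** The $n_j$ are bounded by Assumption 1. By (2), so are $a_j,b_j,c_jm_j,d$ and $\sigma_j$, and hence $m_j$. Choose $R$ so that all these norms are at most $R/2$.

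Each $\delta_j$ decreases to $0$ and satisfies

$$\eta^{1/20}\le\delta_j\le1,\qquad\delta_j\le C\delta_{j+1}^2,\qquad|\Delta\delta_j|\le C\delta_j/t.$$

We measure time by the *clock* $s_t=\sum_{i=t_0}^{t-1}\eta_i\asymp t^{1-\beta}$. In this clock we interpolate $\theta$ linearly, and all other sequences by constants. Over one unit of the clock, $\eta$ and $\delta_j$ change by a factor $1+o(1)$. Halving the clock changes them by a bounded factor.

The surgery $b$ is $C$-Lipschitz in $a$ and $(C/\delta)$-Lipschitz in $(m,\delta)$. We also have $\|\Delta m_j\|\le C\eta/\delta_j^3$ and $\|\Delta n_{j+1}\|\le C\eta/\delta_j^2$. Downward induction from $b_k=0$ gives

$$\|\Delta a_j\|\le C\eta/\delta_j^2,\qquad\|\Delta b_j\|\le C\eta/\delta_j^4. \tag{12}$$

**Lemma 2 (Control of the noise).** Almost surely on this event, for all large $t$,

$$\gamma_{D_1}(\theta_t,n_{1,t})\le\delta_{1,t}^6,\qquad\gamma_{D_{j+1}}(\theta_t,n_{j+1,t})\le\delta_{j,t}\quad(j<k).$$

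*Proof.* Consider one of these averages, with $(\tau,\delta)=(\delta_1^7,\delta_1)$ or $(\delta_j^2,\delta_j)$. It is a convex combination of its initial value and past samples, with deterministic weights. Terms older than $\tau\delta^{-1/2}$ on the clock have total weight at most $\exp(-\delta^{-1/2}/C)$. The other samples were drawn within $C\tau\delta^{-1/2}$ of $\theta_t$. Their squared weights sum to at most $C\eta/\tau\le C\delta_1^{13}$.

Set the sampling noise to zero after the first exit from $\mathcal B$, so that it is bounded. By Azuma's inequality, the weighted noise of the recent samples exceeds $\delta_1^6/2$ with probability at most $2p\exp(-1/(C\delta_1))$. This is summable in $t$. By Borel–Cantelli, the gap is eventually at most

$$C\tau\delta^{-1/2}+C\exp(-\delta^{-1/2}/C)+\delta_1^6/2,$$

which gives both bounds. ∎

The rest of the proof is deterministic. The algorithm does not use $\delta_k$, so in the analysis we may take it to be any power $\delta_{k-1}^{\nu'}$ with $0<\nu'\le\frac12$.

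**Lemma 3 (One level).** Suppose that $\gamma_j(\theta_t,\sigma_{j,t})\le\delta_{j,t}^6$ for all large $t$. Then $L_j(\theta_t)$ converges and $\gamma_j(\theta_t,0)=O(\delta_{j,t}^{\alpha_j})$. If $j<k$, then also

$$\gamma_{j+1}(\theta_t,\sigma_{j+1,t})=O(\delta_{j,t}^{\alpha_j}).$$

The exponent $\alpha_j>0$ is deterministic and does not depend on $\varphi$ or $\nu'$.

*Proof.* We drop the index $j$ and take $t$ large. Recall that $d=\sigma+b$.

**Step 1: the harm telescopes.** Suppose $j<k$. The minimum in the update of $m$ is inactive, so $\Delta m=\eta\kappa\delta^{-3}(\sigma-m)$. The potential $K$ is bounded, $C$-Lipschitz in $a$ and $(C/\delta)$-Lipschitz in $\delta$. Its Hessian in $m$ is $O(\delta^{-2})$. By (2), (12) and $\eta\le\delta^{20}$,

$$\Delta K=\eta\delta^{-3}\langle b,\sigma-m\rangle+O(\eta/\delta^2).$$

Using (2) again gives $\eta\langle b,\sigma\rangle\ge\delta^3\Delta K-C\eta\delta$. Since $\delta$ is monotone and $K$ is bounded, summation by parts yields

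$$\int_s^{s+T}\langle b,\sigma\rangle\ge-C\delta(s)\qquad(0\le T\le1). \tag{13}$$

For $j=k$ this holds trivially, since $b=0$.

**Step 2: control of the loss.** Write $\delta=\delta(s)$ and $g(u)=\gamma(\theta(u),0)$. Cut $[s,s+T]$ into blocks of length $h=\delta^5$. The incomplete last block contributes $O(h)$ to every quantity below. On each full block, apply Lemma 1 with $\varepsilon=3\delta^6$, as Theorem 1 allows.

By (12), $b$ varies by $O(\delta)$ on a block. Each interval $I$ of the partition therefore satisfies

$$\langle\bar\sigma_I,\Delta_I\theta\rangle=-|I|\langle\bar\sigma_I,\bar\sigma_I+\bar b_I\rangle=-|I|\,\|\bar\sigma_I\|^2-\int_I\langle b,\sigma\rangle+O(\delta|I|).$$

Since $\gamma$ is Lipschitz and quasiconvex in its second argument, $g\le\|\bar\sigma_I\|+C\delta^5$ on $I$. Summing and using (13), we obtain for some $\alpha\in(0,1]$

$$L(\theta(s+T))-L(\theta(s))\le-\int_s^{s+T}g^2+C\delta(s)^\alpha\qquad(0\le T\le1). \tag{14}$$

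**Step 3: convergence of the loss.** The loss is bounded on $\mathcal B$, so (14) gives $\liminf g=0$. Hence $V=L(Z_j\cap\mathcal B)$ is nonempty. It is finite by Proposition 2.

As $g$ is Lipschitz and bounded, $\int_s^{s+1}g^2\ge g(s)^3/C$. Let $y_l=L(\theta(l))$ at integer clock times $l$. By (T2) and (14), there are $\mu>0$ and $q\ge1$ with

$$y_{l+1}\le y_l-\mu\operatorname{dist}(y_l,V)^q+\chi_l,\qquad\chi_l=C\delta(l)^\alpha. \tag{15}$$

Decrease $\alpha$ so that $l\chi_l\to\infty$. This can be done independently of $\varphi$ and $\nu'$, because $\delta\ge\eta^{1/20}$.

Take any compact nondegenerate interval disjoint from $V$. For large $l$, the sequence $y_l$ decreases inside this interval and cannot jump upward over it. Since $V$ is finite, $y_l$ converges to some $y^*$, and (15) forces $y^*\in V$. Applying (14) between integer times shows that $L(\theta_t)\to y^*$.

**Step 4: the rate.** Put $z_l=y_l-y^*$ and $\zeta_l=(2\chi_l/\mu)^{1/q}$. For large $l$ we have $\operatorname{dist}(y_l,V)=|z_l|$. If $z_l\le-\zeta_l$, then (15) makes $z$ decrease from then on, which contradicts $z_l\to0$. Hence $z_l>-\zeta_l$.

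For an upper bound, let $l'=\lfloor l/2\rfloor$ and $i\ge l'$. If $z_i>\zeta_{l'}$, then $z_{i+1}\le z_i-\chi_{l'}$. Otherwise $z_{i+1}\le\zeta_{l'}+\chi_{l'}$. Since $l\chi_{l'}\to\infty$, we get $z_l\le\zeta_{l'}+\chi_{l'}$ for large $l$.

Thus $|z_l|=O(\delta(l)^{\alpha/q})$. For $s\in[l,l+1]$, (14) now gives

$$g(s)^3\le C\int_l^{l+2}g^2=O(\delta(l)^{\alpha/q}).$$

**Step 5: passing to the next level.** Let $j<k$. The EMA rate of $m$ is at least $\eta/\delta^2$. Terms older than $\delta^{3/2}$ on the clock thus have total weight at most $\exp(-\delta^{-1/2}/C)$. The hypothesis and the properties of $\gamma$ give $\gamma_j(\theta_t,m_t)=O(\delta^{3/2})$. By (2),

$$(1+|c_t|)\,\gamma_j(\theta_t,m_t)=O(\delta^{1/2}). \tag{16}$$

Consider the definable set of tuples $(\theta,\sigma,m,c,n)$ with $\theta\in\mathcal B$, $c\in\Lambda$ and $\|\sigma\|,\|m\|,\|cm\|,\|n\|\le R/2$. On it, define

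$$\Psi=\gamma_j(\theta,0)+\gamma_j(\theta,\sigma)+(1+|c|)\gamma_j(\theta,m)+\gamma_{D_{j+1}}(\theta,n).$$

Suppose that $\Psi\to0$ along a sequence, and let $(\theta^*,\sigma^*,w^*,n^*)$ be any cluster point of $(\theta,\sigma,cm,n)$. Then $\theta^*\in Z_j$ and $n^*\in D_{j+1}(\theta^*)$. Both $2\sigma^*$ and $2w^*$ are limits of the form (5), with norm at most $R$. Their midpoint $\sigma^*+w^*$ therefore lies in $N_j(\theta^*)$. Hence $\gamma_{j+1}(\theta,\sigma+cm+n)\to0$ along the sequence.

By (T2), $\gamma_{j+1}(\theta,\sigma+cm+n)\le C\Psi^{\alpha'}$ for some $\alpha'>0$. Along the run, take $n=n_{j+1}$. Then $\Psi$ is bounded by a constant times a positive power of $\delta_j$, by Step 4, the hypothesis, (16) and Lemma 2. Identity (3) completes the proof. ∎

**Conclusion.** Let $\nu_0=\min\{\frac12,\alpha_1/7,\dots,\alpha_{k-1}/7\}$, and take $\nu'=\nu_0$. In each case of the theorem, $\delta_j^{\alpha_j}=o(\delta_{j+1}^6)$ for all $j<k$.

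Lemma 2 supplies the hypothesis of Lemma 3 at level $1$, since $\sigma_1=n_1$. The conclusion at level $j$ then supplies the hypothesis at level $j+1$. So all losses converge, and $\gamma_k(\theta_t,0)=O(\delta_{k-1,t}^{\nu_0\alpha_k})$. In particular, $Z_k\cap\mathcal B$ is nonempty. Finally, (T2) bounds $\operatorname{dist}(\theta,Z_k\cap\mathcal B)$ on $\mathcal B$ by a constant times a positive power of $\gamma_k(\theta,0)$. ∎

### A.7 Proof of Corollary 1

**Item 1.** The steps tend to zero, so the limit set of a bounded run is connected. By Theorem 2 and Proposition 2 it is finite, hence a single point.

**Item 2.** Let $y_0$ be the initial value of $L_1$. Choose $\mathcal B$ with $\{L_1\le y_0+2\}$ in its interior. Choose a compact nondegenerate interval $I\subset(y_0,y_0+1)$ disjoint from the finite set $L_1(Z_1\cap\mathcal B)$.

As $t_0\to\infty$, the noise bounds in Lemma 2 hold for all $t\ge t_0$ with probability tending to one. On that event, for large $t_0$, (14) holds at level $1$ from clock time $\delta_{1,t_0}$ until the first exit from $\mathcal B$. Its error term is $o(1)$, uniformly in time. Before that clock time, $L_1$ changes by $o(1)$.

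Within a unit window, $L_1$ therefore rises by at most $o(1)$. A window that starts with $L_1\in I$ ends lower, because $\gamma_1(\cdot,0)$ is bounded away from zero on $L_1^{-1}(I)$. By induction over the windows, $L_1$ stays below $y_0+2$, and the run never leaves $\mathcal B$. ∎
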